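# Maximum Likelihood Thresholds for Matrix Factor Model with Unrestricted Separable Covariance

Claude

*Autonomous unpublished manuscript*

Generalized Principal Component Analysis (GPCA) maximizes a pseudo likelihood over the loadings and factors of a matrix factor model, while the row and column noise covariances are supplied separately. This paper asks how many observations are needed to maximize the same function over all of its arguments, with no restriction on the two covariances. For vector data no sample size suffices. For $p_1\times p_2$ data with factor numbers $(k_1,k_2)$, we determine in every case the exact sample size at which the likelihood becomes almost surely bounded. We also determine the exact sample size for almost sure existence and uniqueness of the maximizer when $p_1,p_2$ are coprime, and when $p_1\ne p_2$ and both are at least $17K^2$, where $K=\max(k_1,k_2)$. The two thresholds can differ, which never happens without factors. For $p\times p$ data with $p\ge 2K+2$, almost sure boundedness starts at $K+2$ observations, and $K+3$ suffice for uniqueness. With $K+1$ observations, boundedness is possible if and only if $K+1$ is at most the Radon–Hurwitz number of $p$.

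**Keywords:** Kronecker Quiver; Matrix Factor Model; Maximum Likelihood Threshold; Separable Covariance.

## 1 Introduction

Likelihood inference for factor models meets a classical obstacle. Anderson and Rubin (1956) observed that when the factor scores and the idiosyncratic variances are all parameters, the Gaussian likelihood is unbounded at every sample size: one variable can be fitted exactly and its variance sent to zero. Likelihood methods such as that of Bai and Li (2012) therefore remove the individual scores from the objective.

For matrix-valued observations, Wang et al. (2019) introduced the model
$$X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,\tag{1.1}$$
where $X_t$ is $p_1\times p_2$ and $F_t$ is $k_1\times k_2$. Ding and Cook (2014) used a bilinear mean of this form for dimension folding, and Yu et al. (2022) developed projected estimation. He et al. (2024) let $\mathrm{Vec}(E_t)$ have covariance $V\otimes U$ and derived GPCA from the pseudo log-likelihood, which after summing over $t$ is given by
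$$-2L=Tp_1p_2\ln(2\pi)+Tp_2\ln|U|+Tp_1\ln|V|+\sum_{t=1}^T\big\|U^{-1/2}(X_t-RF_tC^\top)V^{-1/2}\big\|^2.\tag{1.2}$$
They maximize $L$ over $(R,F_t,C)$ only. The matrices $U$ and $V$ are either known or estimated by thresholding under sparsity.

One may ask why $U$ and $V$ are not included in the maximization. The resulting estimator would need no tuning constant, and it would be equivariant under all invertible row and column transformations. The question is whether it exists, and for which $T$.

Without factors, the answer is known. Following Dutilleul (1999) and Soloveychik and Trushin (2016), Drton et al. (2021) studied the sample sizes needed for boundedness, existence and uniqueness. Améndola et al. (2021) related these properties to stability in invariant theory. Derksen and Makam (2021) then computed all three thresholds, and proved the conjecture of Drton et al. that the first two coincide. Error bounds are given by Franks et al. (2021) and, for tensors, by He and Cheng (2026). In these works the mean is known or common to all observations. The mean in (1.1) varies with $t$ over an unbounded nonlinear set, and it can be chosen to make generic data degenerate.

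This paper makes four contributions. Firstly, we find the boundedness threshold of (1.2) for all dimensions and factor numbers. Secondly, we find the existence and uniqueness thresholds for coprime dimensions and for all large non-square shapes. Thirdly, among large non-square shapes we identify exactly those for which existence needs one more observation than boundedness, so the Drton–Kuriki–Hoff equality fails for factor models. Lastly, for square matrices we show that the last sample size below the boundedness threshold is governed by the Radon–Hurwitz number.

Section 2 formulates the problem and treats general dimensions. Section 3 treats large dimensions, Section 4 gives numerical values, and Section 5 lists what remains open. All proofs are in the Appendix.

We use the following notation. Let $[n]=\{1,\dots,n\}$. We write $X=(X_1,\dots,X_T)$, $AXB=(AX_tB)_t$, and $X[v]$ for the $p_1\times T$ matrix $(X_1v,\dots,X_Tv)$. The norm $\|\cdot\|$ is the Frobenius norm of a matrix or tuple, and $\sigma_i$ is the $i$th largest singular value. Transposing if necessary, we assume $p_1\ge p_2$, and we set
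$$\rho=p_1/p_2,\qquad q=\lceil\rho\rceil,\qquad m=k_1+q-1,\qquad K=\max(k_1,k_2),\qquad N=Tp_1p_2 .$$

## 2 Methodology

### 2.1 Joint Maximization of the Pseudo Likelihood

Let $\mathcal M$ be the closed set of tuples whose columns jointly span at most $k_1$ dimensions and whose rows jointly span at most $k_2$ dimensions. We use this symbol for tuples of any format. The common components $S=(RF_tC^\top)_t$ range exactly over $\mathcal M$.

Write $(V\otimes U)^{-1}$ as a positive multiple of $Q\otimes P$, where $P,Q$ are positive definite with $|P|=|Q|=1$. Optimizing the multiple gives $\sup L=-\frac N2\{1+\ln(2\pi\nu(X)/N)\}$, where
$$\nu(X)=\inf_{|P|=|Q|=1}\ \min_{S\in\mathcal M}\big\|P^{1/2}(X-S)Q^{1/2}\big\|^2.\tag{2.1}$$
Thus $L$ is bounded above if and only if $\nu(X)>0$, and its maximizers then correspond to the minimizers in (2.1). We call the maximizer *unique* if $S$ and $V\otimes U$ are unique.

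At a minimizer, put $Z=P^{1/2}SQ^{1/2}$ and $W=P^{1/2}(X-S)Q^{1/2}$. Varying $P$ and $Q$ gives the flip-flop equations
$$\sum_tW_tW_t^\top=\frac{\|W\|^2}{p_1}I,\qquad \sum_tW_t^\top W_t=\frac{\|W\|^2}{p_2}I.\tag{2.2}$$
Let $\Pi_R$ and $\Pi_C$ be the orthogonal projections onto the joint column and row spaces of $Z$. The tuples $(I+A)Z$ and $Z+\Pi_RG\Pi_C$ lie in $\mathcal M$ for every matrix $A$ and tuple $G$. Hence
$$\sum_tW_tZ_t^\top=0,\qquad \Pi_RW\Pi_C=0.\tag{2.3}$$

### 2.2 Theoretical Results

**Assumption 2.1.** The numbers $k_i\in[p_i]$ are given, and $X$ has an everywhere positive density on $\mathbb R^N$.

This assumption is in force throughout. It requires neither normality nor temporal independence, and positivity is used only for statements that hold with positive probability.

Let $T_b$, $T_e$ and $T_u$ be the least sample sizes from which onward, almost surely, $L$ is bounded, has a maximizer, and has a unique maximizer, respectively. Clearly $T_b\le T_e\le T_u$. For $x\in[p_1]$ and $y\in[p_2]$, define
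$$h(x,y)=\frac{p_1-x}{y}+\frac{p_2-y}{x},$$
and let $h=\infty$ if an argument is nonpositive. This function is nonincreasing in each argument.

**Theorem 2.1.** *If $k_1/p_1+k_2/p_2>1$, then $L$ is unbounded for every $T$ and every data set. Otherwise, let $y_a=p_2-k_2+1-\lceil a/\rho\rceil$ and*
$$H=\max\Big\{h(p_1-m,1),\ \max_{a\in[k_1]}h(a,y_a)\Big\}.$$
*Then $H<\infty$ and $T_b=\lfloor H\rfloor+1$. For every $T<T_b$, $L$ is unbounded on a nonempty open set of data. For $T\le m$, it is unbounded for all data.*

Vector data have $p_2=k_2=1$ and fall under the first case. In the second case, the term $h(1,y_1)$ corresponds to the Anderson–Rubin mechanism, in which the factors fit some linear combination of the rows exactly. The term $h(p_1-m,1)$ corresponds to a combination of the columns whose $T$ values span at most $m$ dimensions. The factors absorb $k_1$ of these dimensions, and a degenerating $U$ absorbs the rest.

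Call a pair $(a,b)\in[p_1]\times[p_2]$ *critical* if $a/p_1+b/p_2=1$, and *supercritical* if this sum exceeds one.

**Theorem 2.2.** *Suppose that $T\ge T_b$ and*
$$T>\min\{h(a-k_1,b),\,h(a,b-k_2)\}\quad\text{for every critical pair }(a,b).\tag{2.4}$$
*Then $L$ almost surely has a unique maximizer. If $p_1$ and $p_2$ are coprime, there is no critical pair, and $T_b=T_e=T_u$.*

## 3 Thresholds for Large-dimensional Matrices

When the dimensions are large relative to the factor numbers, the thresholds have closed forms. We begin with non-square matrices.

**Theorem 3.1.** *Let $p_1>p_2\ge17K^2$. Then*
$$T_b=\max\Big\{m+\Big\lceil\frac{p_2}{p_1-m}\Big\rceil,\ k_2+\Big\lceil\frac{p_1}{p_2-k_2}\Big\rceil\Big\},\qquad T_e=T_u=\max\{T_b,\ k_1+\lfloor\rho\rfloor+1\}.\tag{3.1}$$
*The three thresholds coincide unless*
$$\rho\text{ is an integer and }(k_1-k_2)(p_2-k_2)\ge\rho k_2.\tag{3.2}$$
*Under (3.2), $T_b=k_1+\rho$ and $T_e=T_b+1$. At $T=T_b$ there is then a nonempty open set of data with no maximizer. If also $k_2=1$, no data set of that size has a maximizer.*

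Without factors, the thresholds are within two of $\rho$. With factors and bounded $\rho$, they are about $\rho+K$, however large the matrices are. Raising $K$ by one therefore costs about one observation, although it adds only $O(p_1+p_2+T)$ parameters. An unrestricted common mean, with $p_1p_2$ parameters, costs the same.

For square matrices, write $p=2^{4i+j}\times(\text{odd})$ with $0\le j\le3$. The Radon–Hurwitz number of $p$ is $\mathrm{RH}(p)=8i+2^j$.

**Theorem 3.2.** *Let $p_1=p_2=p\ge2K+2$.*

1. *If $T\le K$, then $L$ is always unbounded.*
2. *If $T=K+1$, then almost surely $L$ is bounded if and only if every nontrivial real linear combination of $X_1,\dots,X_T$ is invertible. If $K+1>\mathrm{RH}(p)$, then $L$ is always unbounded. Otherwise it is bounded with probability strictly between zero and one.*
3. *If $T\ge K+2$, then $L$ is almost surely bounded.*
4. *If $T\ge K+3$, then $L$ almost surely has a unique maximizer.*

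## 4 Numerical Examples

The values below follow from the theorems, and the last column from Derksen and Makam (2021). The first two rows are the portfolio data format and one simulation format of He et al. (2024).

| $(p_1,p_2)$ | $(k_1,k_2)$ | $T_b$ | $T_e$ and $T_u$ | $T_b$ without factors |
|---|---|---|---|---|
| (10, 10) | (2, 2) | 4 | 4 or 5 | 1 |
| (200, 20) | (3, 3) | 15 | 15 | 10 |
| (198, 100) | (2, 1) | 4 | 4 | 3 |
| (200, 100) | (2, 1) | 4 | 5 | 2 |
| (201, 100) | (2, 1) | 5 | 5 | 3 |

With $K=3$ and $T=4$, the likelihood is bounded with positive probability for $100\times100$ data, and never for $102\times102$ data.

## 5 Discussion

For large matrices of comparable dimensions, the pseudo likelihood behind GPCA has a unique joint maximizer after roughly $\rho+K$ observations, with no sparsity constraint. Two existence questions remain open. For square matrices we have not decided whether a maximizer exists almost surely at $T=K+2$. For non-coprime dimensions outside Section 3, condition (2.4) is only shown to be sufficient. We also make no claim about the statistical accuracy of the maximizer near the threshold, or about the cost of computing it.

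## Appendix: Proofs

We say that $X$ has an $(x,y)$ *zero block* if $A^\top XB=0$ for some $A$ and $B$ with $x$ and $y$ linearly independent columns. Define
$$\delta_{ab}(X)=\min_{A,B}\ \mathrm{dist}(A^\top XB,\mathcal M),$$
where $A$ and $B$ have $a$ and $b$ orthonormal columns. This function is continuous in $X$.

We call $X$ *$(a,b)$-collapsible* if $\delta_{ab}(X)=0$. Equivalently, $X-S$ has an $(a,b)$ zero block for some $S\in\mathcal M$. Two facts follow from the definition.

- **(F1)** If $X$ is $(a,b)$-collapsible, it has an $(a-k_1,b)$ zero block when $a>k_1$, and an $(a,b-k_2)$ zero block when $b>k_2$.
- **(F2)** Conversely, the first of these blocks implies $(a,b)$-collapsibility when $b\le k_2$, and the second does when $a\le k_1$.

### A.1 Three Lemmas

The first lemma adapts the stability criterion of King (1994) and Améndola et al. (2021) to an unknown low-rank mean. Its uniqueness part uses the classical device of differentiating a minimum value; see Cox (2020) for related results.

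**Lemma A.1.** *(i) $\nu(X)>0$ if and only if $X$ is not collapsible at any supercritical pair.*

*(ii) Let $\mathcal O$ be the open set of tuples that are not collapsible at any critical or supercritical pair. Then (2.1) has a minimizer for every $X\in\mathcal O$, and a unique one for almost every $X\in\mathcal O$.*

*Proof.* (i) Suppose that $A^\top(X-S)B=0$ at a supercritical pair, with $A,B$ orthonormal. Take $P=\exp\{s(AA^\top-\frac a{p_1}I)\}$ and $Q=\exp\{s(BB^\top-\frac b{p_2}I)\}$. The objective is at most $e^{s(1-a/p_1-b/p_2)}\|X-S\|^2$, which tends to zero as $s\to\infty$.

Conversely, let $P$ and $Q$ have eigenvalues $e^{\alpha_1}\ge\dots\ge e^{\alpha_{p_1}}$ and $e^{\beta_1}\ge\dots\ge e^{\beta_{p_2}}$. Keeping only the leading $a\times b$ block in their eigenbases gives
$$\|P^{1/2}(X-S)Q^{1/2}\|^2\ge e^{\alpha_a+\beta_b}\,\delta_{ab}(X)^2.\tag{A.1}$$
For almost every $u\in(0,1)$, the pair $a=\lceil p_1u\rceil$, $b=\lceil p_2(1-u)\rceil$ is supercritical. When $|P|=|Q|=1$, we have $\int_0^1(\alpha_a+\beta_b)\,du=0$. So some supercritical pair has $\alpha_a+\beta_b\ge0$, and $\nu(X)$ is at least the smallest supercritical $\delta_{ab}^2$.

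(ii) *Existence.* Let $X$ range over a compact subset of $\mathcal O$, and consider points where the objective is at most $\|X\|^2$. By (A.1), there is a constant $M_0$ with $\alpha_a+\beta_b\le M_0$ at all critical and supercritical pairs.

Put $\eta=1/(p_1p_2)$. For $u\in(0,1-\eta)$, take $a=\lceil p_1u\rceil$ and $b=\lceil p_2(1-\eta-u)\rceil$. For almost every $u$, the number $a/p_1+b/p_2$ is a multiple of $\eta$ exceeding $1-\eta$, so it is at least one. Integrating gives
$$-\eta(\alpha_{p_1}+\beta_{p_2})\le(1-\eta)M_0 .$$
Since $\sum\alpha_i=\sum\beta_j=0$, this confines $(P,Q)$ to a fixed compact set. The inner minimum in (2.1) equals $\mathrm{dist}^2(P^{1/2}XQ^{1/2},\mathcal M)$, which is continuous. Hence the infimum is attained, and $\nu$ is locally Lipschitz on $\mathcal O$.

*Uniqueness.* By Rademacher's theorem, $\nu$ is differentiable at almost every $X\in\mathcal O$. Fix such an $X$ and two minimizers $(S^{(l)},P_l,Q_l)$, $l=1,2$, with weighted residuals $W^{(l)}$. As a function of the data, the objective at either minimizer is smooth and touches $\nu$ from above at $X$. Therefore
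$$\nabla\nu(X)=2P_l^{1/2}W^{(l)}Q_l^{1/2},\qquad l=1,2.$$
It follows that $W^{(2)}=AW^{(1)}B^\top$, where $A=P_2^{-1/2}P_1^{1/2}$ and $B=Q_2^{-1/2}Q_1^{1/2}$ have determinant one.

Let $(e^{\alpha_i},u_i)$ and $(e^{\beta_j},v_j)$ now be the eigenpairs of $A^\top A$ and $B^\top B$, and put $\omega_{ij}=\|u_i^\top W^{(1)}v_j\|^2/\nu$. By (2.2), $\omega$ has row sums $1/p_1$ and column sums $1/p_2$. Hence
$$1=\|W^{(2)}\|^2/\nu=\sum_{i,j}\omega_{ij}e^{\alpha_i+\beta_j}\ge\sum_{i,j}\omega_{ij}(1+\alpha_i+\beta_j)=1 .$$
So $\alpha_i+\beta_j=0$ whenever $\omega_{ij}>0$.

Let $\mathcal I=\{i:\alpha_i>0\}$ and $\mathcal J=\{j:\beta_j\ge0\}\ne\emptyset$. Then $\omega$ vanishes on $\mathcal I\times\mathcal J$ and on $\mathcal I^c\times\mathcal J^c$, which forces $|\mathcal I|/p_1=|\mathcal J^c|/p_2$. If $\mathcal I\neq\emptyset$, then $X-S^{(1)}$ has a zero block of critical size, contradicting $X\in\mathcal O$. Thus $\mathcal I=\mathcal J^c=\emptyset$, and all $\alpha_i$ and $\beta_j$ vanish. This gives $P_1=P_2$, $Q_1=Q_2$ and $S^{(1)}=S^{(2)}$. ∎

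**Lemma A.2.** *(i) If $T>h(x,y)$, the tuples with an $(x,y)$ zero block form a null set.*

*(ii) If $\rho+1/\rho\le T\le h(x,y)<\infty$, they contain a nonempty open set.*

*Proof.* (i) The two subspaces range over Grassmannians of dimensions $x(p_1-x)$ and $y(p_2-y)$, and each choice imposes $Txy$ independent linear conditions. The set is therefore the smooth image of a manifold of dimension $N-xy\{T-h(x,y)\}<N$.

(ii) We use Reineke (2022, Proposition 3.4), which builds on Schofield (1992). In our notation it states the following. Suppose $T\ge2$ and $p_1^2+p_2^2\le Tp_1p_2$. Then every complex tuple maps some $y$-dimensional subspace into some $(p_1-x)$-dimensional subspace if and only if $x(p_1-x)+y(p_2-y)\ge Txy$.

Consider the polynomial map $(A,B,Y)\mapsto AYB^\top$, where $A,B$ are square and the leading $x\times y$ block of $Y$ vanishes. By the quoted result it is onto over $\mathbb C$, so some $N\times N$ minor of its Jacobian is a nonzero polynomial. That polynomial is nonzero at some real point with $A$ and $B$ invertible. The real map is a submersion there, and the claim follows. ∎

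The next lemma shows that pairs with $a>k_1$ and $b\ge2$ never raise the boundedness threshold.

**Lemma A.3.** *Suppose that $T>h(p_1-m,1)$ and $T>h(1,p_2-1)$. Then $T>h(a-k_1,b)$ for every supercritical pair with $a>k_1$ and $b\ge2$.*

*Proof.* Put $k=k_1$, $x=a-k$, $c=p_1-a$ and $d=p_2-b$. Supercriticality is equivalent to each of $c<\rho b$, $\rho d<a$ and $cd<ab$. We have $T\ge m+1=k+q$, and we must bound $h=(c+k)/b+d/x$.

*Case $\rho=1$.* Here $c\le b-1$, $d\le x+k-1$ and $x+b\ge p_1-k+1$. Hence
$$h\le2+(k-1)\Big(\frac1x+\frac1b\Big)\le k+1+\frac{k-1}{p_1-k}=h(p_1-m,1)<T.$$

*Case $\rho\ge2$.* Here $c\le qb-1$ and $2d\le x+k-1$. Hence
$$h\le q+\frac{k-1}{b}+\frac12+\frac{k-1}{2x}\le q+k-\frac12<T.$$

*Case $1<\rho<2$ and $x\ge2$.* Here $c\le2b-1$ and $d\le a-1$. If both were equalities, $cd<ab$ would give $(a-2)(b-1)<1$, which is impossible for $a\ge3$ and $b\ge2$. Hence
$$h<3+(k-1)(1/x+1/b)\le k+2\le T.$$

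*Case $1<\rho<2$ and $x=1$.* If $d\le1$, then $h\le h(1,p_2-1)<T$. Let $d\ge2$ and note that $a=m$. Put $n=T-m\ge1$, $f=a-d\ge1$ and $g=c-b\le b-1$. The first hypothesis and $cd<ab$ become
$$nc\ge b+d,\qquad fb\ge gd+1 .$$
The desired inequality $T>d+(p_1-1)/b$ becomes
$$nb+f(b-1)>b+d+g-1 .$$
We verify it according to the value of $g$.

- If $g\le0$, then $nb\ge nc\ge b+d$.
- If $g=1$, then $nb\ge b(b+d)/(b+1)>b+(d-1)/2$, and $f(b-1)\ge fb/2\ge(d+1)/2$.
- If $g\ge2$, then $nb\ge b$. Since $b\ge g+1$, we also have $f(b-1)\ge(gd+1)g/(g+1)>gd+1-d\ge d+g-1$. The last step is $(g-2)(d-1)\ge0$. ∎

### A.2 Proofs of Theorems 2.1 and 2.2

Every tuple is $(k_1,k_2)$-collapsible, so Lemma A.1(i) gives the first assertion of Theorem 2.1.

Now let $k_1/p_1+k_2/p_2\le1$. The smallest supercritical pair with $b=1$ is $(p_1-m+k_1,1)$. The smallest one with a given $a$ is $(a,y_a+k_2)$. No supercritical pair lies in $[k_1]\times[k_2]$, so $p_1-m\ge1$ and $y_a\ge1$ for $a\le k_1$. Thus $H<\infty$.

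Let $T>H$, and suppose that $X$ is collapsible at a supercritical pair $(a,b)$. By (F1), $X$ has a zero block of size

- $(a,y_a)$, if $a\le k_1$;
- $(p_1-m,1)$, if $a>k_1$ and $b=1$;
- $(a-k_1,b)$, if $a>k_1$ and $b\ge2$.

In each case $T$ exceeds the value of $h$ at that block. The third case uses Lemma A.3, which applies because $h(1,p_2-1)\le h(1,y_1)$. By Lemmas A.2(i) and A.1(i), $L$ is almost surely bounded.

If $T\le m$, then $X[v]$ has rank at most $m$, so every tuple has a $(p_1-m,1)$ zero block. If $m<T\le H$, then $T\ge q+1\ge\rho+1/\rho$. Lemma A.2(ii) then gives an open set of tuples having the zero block that attains $H$. In both situations (F2) yields a supercritical collapse, so $L$ is unbounded. This proves Theorem 2.1.

Under the conditions of Theorem 2.2, (F1) and Lemma A.2(i) also exclude critical collapses almost surely. Lemma A.1(ii) completes the proof. ∎

### A.3 Proof of Theorem 3.1

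Let $T^*$ be the first maximum in (3.1). The condition $T\ge T^*$ says exactly that $T>h(p_1-m,1)$ and $T>h(1,y_1)$. It implies $T\ge K+q$ and $T>\rho+1$.

**Step 1: boundedness.** Let $T\ge T^*$, $2\le a\le k_1$ and $d=\lceil a/\rho\rceil-1$. If $d=0$, then $h(a,y_a)\le h(1,y_1)<T$. If $d\ge1$, then $\rho\le\rho d<a\le K$ and $y_a\ge15K^2$. Hence
$$h(a,y_a)<\rho+\frac{\rho k_2}{y_a}+\frac{d+k_2}{a}<\rho+\frac12+\frac{k_2+1}{2}\le\rho+K\le T.$$
By Theorem 2.1, $T_b=T^*$.

**Step 2: critical pairs.** Let $T\ge T^*$, and let $(a,b)$ be critical with $b\ge2$. Whenever the arguments are positive,
$$h(a-k_1,b)=\rho+\frac1\rho+\frac{k_1}{b}+\frac{k_1}{\rho(a-k_1)},\qquad h(a,b-k_2)=\rho+\frac1\rho+\frac{k_2}{a}+\frac{\rho k_2}{b-k_2}.\tag{A.2}$$
We claim that $\rho+1/\rho+K/\min(a,b)\le T-1/3$.

If $\rho$ is an integer, then $a\ge\rho\ge2$. The left side is at most $\rho+(K+1)/2$, whereas $T\ge\rho+\max(K,2)$.

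Otherwise let $s\ge2$ be the denominator of $\rho$ in lowest terms. It divides $b$ and $p_2-b$, and $a>p_2-b$, so $\min(a,b)\ge s$. Also $\rho+1/s\le\min(q,2\rho-1)$. Use the first bound when $\rho\ge3/2$ and the second when $\rho<3/2$. Either gives $\rho+1/\rho+1/s\le q+2/3$. Since $K/s\le1/s+K-1$, the claim follows.

If $a\ge4K$, the last term of the first expression in (A.2) is below $1/3$. If $a<4K$, then $\rho<4K$ and $b-k_2>p_2-5K\ge12K^2$, so the last term of the second expression is below $1/3$. Thus (2.4) holds at all critical pairs with $b\ge2$.

A critical pair with $b=1$ exists only when $\rho$ is an integer. For that pair, $h(p_1-\rho-k_1,1)<k_1+\rho+1$. Theorem 2.2 now gives $T_u\le\max\{T^*,k_1+\lfloor\rho\rfloor+1\}$.

This bound exceeds $T^*$ only if $\rho$ is an integer and $T^*=k_1+\rho$. For integer $\rho$ we have $p_1-m\ge p_2$, so this is equivalent to (3.2). It remains to prove nonexistence in that case. From now on we write
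$$p=p_2,\qquad p_1=qp,\qquad k=k_1=K>k_2,\qquad T=k+q,\qquad q,k\ge2 .$$
At a minimizer, let $v$ be a unit vector and $\Lambda$ an orthogonal projection of rank $q$. By (2.2), $\|\Lambda W\|=\|W[v]\|$, and hence
$$\|\Lambda W(I-vv^\top)\|=\|(I-\Lambda)W[v]\|.\tag{A.3}$$

**Step 3: the case $k_2=1$.** Suppose that a maximizer exists, and choose a unit vector $v$ with $Z=Zvv^\top$. If $Z[v]$ had rank below $k$, any rank-one matrix could be added to it within $\mathcal M$. This would force $W[v]=0$, contrary to (2.2).

So $Z[v]$ has rank $k$. By (2.3), $W[v]$ has rank at most $q$ and $\Pi_RW[v]=0$. Choose $\Lambda$ with $\Lambda W[v]=W[v]$ and $\Lambda\Pi_R=0$. Then (A.3) gives $\Lambda(Z+W)(I-vv^\top)=0$. Thus $X$ has a $(1,p-1)$ zero block, and by (F2) it is $(1,p)$-collapsible. So $L$ is unbounded, a contradiction.

**Step 4: general $k_2$.** We find an open set on which Step 3 holds approximately.

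*(a) A base point.* Put $a(b)=\max(p_1-qb,1)$. We show that almost every $X^0$ in the linear space $\{X:X_Te_1=0\}$ satisfies
$$\delta_{a(b),b}(X^0)>0\ \ (2\le b\le p),\qquad \min_{\|v\|=1}\sigma_{T-1}(X^0[v])>0.\tag{A.4}$$
Since $m=T-1$ and $T>h(p_1-m,1)$, almost every unrestricted tuple has $X[v]$ of rank $T$ for all $v\ne0$. The first $T-1$ columns of $X[v]$ are then independent whatever $X_T$ is. This gives the second property.

For the first property, repeat the count in Lemma A.2(i) inside the linear space. It is unchanged unless the column space of $B$ contains $e_1$. Such spaces have $(y-1)(p-y)$ parameters, and the block then imposes $Txy-x$ conditions. So an $(x,y)$ zero block is a null event if $T$ exceeds both $h(x,y)$ and
$$h'(x,y)=h(x,y)+\frac{x-(p-y)}{xy}.$$
We apply this to the blocks given by (F1), for which $T>h$ is already known.

- For $b=p$, use $(1,p-k_2)$. Here $h'\le h$.
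- For $b<p$ and $a=a(b)\ge4k$, use $(a-k,b)$. Since $(p-b)/(a-k)\le2/3$, we get $h'\le q+\frac{k+1}b+\frac23(1-\frac1b)\le q+\frac k2+\frac56<T$.
- For $b<p$ and $a=a(b)<4k$, use $(a,b-k_2)$. By (A.2), $h'\le q+\frac{k_2+1}2+\frac13+\frac1{12}<T$.

Fix $X^0$ satisfying (A.4), and let $\theta(X)=\min_{\|v\|=1}\sigma_T(X[v])$. Then $\theta(X)\to0$ as $X\to X^0$. If $\theta(X)=0$, then $X$ has a $(p_1-m,1)$ zero block and $L$ is unbounded.

Suppose, for a contradiction, that maximizers exist along a sequence $X\to X^0$. Then $\theta>0$ and $\ell=\ln\theta^{-2}\to\infty$. Implied constants below are uniform along this sequence.

*(b) The eigenvalues at a minimizer.* Multiply $P$ by a scalar so that $\|W\|=1$. Let $(e^{\alpha_i},u_i)$ and $(e^{\beta_j},v_j)$ be the eigenpairs of $P$ and $Q$ in decreasing order. Then $\nu=e^{-D/p_1}$, where $D=\ln|P|+q\ln|Q|$. Split this as
$$D=D_1+\sum_{b=2}^p\sum_{i\in I_b}(\alpha_i+\beta_b),\qquad D_1=\sum_{i\in I_1}(\alpha_i+\beta_1),$$
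where $I_b=\{p_1-qb+1,\dots,p_1-q(b-1)\}$. We need three bounds.

First, $D\ge\ell-O(1)$. To see this, let $v$ attain $\theta$, and let $r_1,\dots,r_T$ be the left singular vectors of $X[v]$. Take $S'=\sum_{i\le k}r_ir_i^\top Xvv^\top$. Let $P'$ have eigenvalue $\theta^2$ on $r_{k+1},\dots,r_{T-1}$, let $Q'$ have eigenvalue $\theta^{-2}$ on $v$, and let all other eigenvalues be one. The weighted residual is bounded and $\ln|P'|+q\ln|Q'|=\ell$. Hence $\nu\lesssim e^{-\ell/p_1}$.

Second, (A.1) and (A.4) give $\alpha_{a(b)}+\beta_b\le O(1)$ for $b\ge2$. So every term of the double sum is bounded above.

Third, consider $M=Z[v_1]+W[v_1]=e^{\beta_1/2}P^{1/2}X[v_1]$. The smallest singular value of the $j$th exterior power is supermultiplicative. With (A.4), this gives
$$\prod_{i>T-j}\sigma_i(M)^2\gtrsim\theta^2\prod_{i>p_1-j}e^{\alpha_i+\beta_1},\qquad j\in[T].\tag{A.5}$$
Since $Z[v_1]$ has rank at most $k$, we have $\sigma_i(M)\le1$ for $i>k$. Taking $j=q$ yields $D_1\le\ell+O(1)$.

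Together these bounds force
$$D_1=\ell+O(1),\tag{A.6}$$
and force every term of the double sum to be $O(1)$. Since $a(b-1)\in I_b$, it follows that $\alpha_{a(b)}-\alpha_{a(b-1)}=O(1)$ for $b\ge2$. Therefore
$$\alpha_1-\alpha_{p_1-q}=O(1),\qquad \alpha_1+\beta_b=O(1)\quad(b\ge2).\tag{A.7}$$

*(c) The contradiction.* Put $\lambda=e^{(\alpha_1+\beta_1)/2}$ and $\Pi=I-v_1v_1^\top$. By (A.6), $\lambda\to\infty$. We have $\|M\|\lesssim\lambda$, while (A.5) with $j=T$, together with (A.6) and (A.7), gives $\prod_{i\le k}\sigma_i(M)\gtrsim\lambda^k$. Hence $\sigma_k(Z[v_1])\gtrsim\lambda$. By (A.7), also $\|Z\Pi\|\lesssim1$.

The first equation in (2.3) now gives $\|W[v_1]Z[v_1]^\top\|\lesssim1$. So $\|W[v_1]\Gamma\|\lesssim1/\lambda$, where $\Gamma$ is the rank-$k$ projection onto the row space of $Z[v_1]$.

Let $(r,\phi)$ be the leading singular vectors of $Z[v_1]$. The vector $z=\sum_t\phi_tZ_t^\top r$ lies in the range of $\Pi_C$, with $z^\top v_1\gtrsim\lambda$ and $\|\Pi z\|\lesssim1$. The second equation in (2.3) therefore gives $\|\Pi_RW[v_1]\|\lesssim1/\lambda$.

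Thus $W[v_1]$ is within $O(1/\lambda)$ of $(I-\Pi_R)W[v_1](I-\Gamma)$, which has rank at most $q$. Choose $\Lambda$ of rank $q$ whose range contains the columns of this matrix, with $\Lambda\Pi_R=0$. By (A.3),
$$\|\Lambda P^{1/2}XQ^{1/2}\Pi\|=\|\Lambda W\Pi\|\lesssim1/\lambda .$$
The range of $\Lambda$ contains a unit vector orthogonal to the last $q-1$ of the $u_i$. Also $\|w^\top X\Pi\|\ge\delta_{1p}(X)\gtrsim1$ for every unit vector $w$. Hence
$$e^{\alpha_{p_1-q+1}+\beta_p}\lesssim\lambda^{-2}=e^{-\alpha_1-\beta_1}.$$
By (A.7), this gives $\alpha_{p_1-q+1}+\beta_1\le O(1)$, so $D_1$ is bounded above. This contradicts (A.6). Therefore no tuple in some neighborhood of $X^0$ has a maximizer. ∎

### A.4 Proof of Theorem 3.2

Transposing if necessary, let $k_1=K$, so that $m=K$. Part 1 is contained in Theorem 2.1.

Collapsibility passes to smaller pairs, so it suffices to consider $a+b=p+j$. Here $j=1$ covers supercritical pairs and $j=0$ critical ones. One of $a,b$ exceeds $K$, so by (F1) a collapse gives a zero block with $x+y=p+j-K$. For this block,
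$$h(x,y)=2+(K-j)\Big(\frac1x+\frac1y\Big)\le K+2-j+\frac{K-j}{p+j-K-1}<K+3-j.\tag{A.8}$$
Lemmas A.1 and A.2(i) now give parts 3 and 4.

Let $T=K+1$. If a nontrivial combination of the $X_t$ annihilates some $v\neq0$, then $X[v]$ has rank at most $K$. So $X$ is $(p,1)$-collapsible and $L$ is unbounded.

Conversely, suppose that all nontrivial combinations are invertible, and consider a collapse with $j=1$. A zero block with $x=1$ or $y=1$ would make the vectors $X_t^\top u$ or $X_tv$ linearly dependent for some nonzero $u$ or $v$. Hence $x,y\ge2$.

If $K\ge2$, then $x+y\ge5$ and (A.8) gives $h<K+1$. Such a block occurs only on a null set.

If $K=1$, then $a,b\ge2$, and both zero blocks $(a-1,b)$ and $(a,b-1)$ occur. They put $(X_1,X_2)$ in block triangular forms with square diagonal blocks of orders $b$ and $b-1$. One of these orders is odd. The determinant of that block of $c_1X_1+c_2X_2$ then has a nontrivial real zero, a contradiction. This proves the almost sure equivalence in part 2.

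Finally, the tuples all of whose nontrivial combinations are invertible form an open set. By Adams (1962) and Adams et al. (1965), this set is nonempty if and only if $T\le\mathrm{RH}(p)$. Since $h(p-K,1)\ge K+1$, Theorem 2.1 shows that unboundedness always has positive probability. ∎
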